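# Sharp almost sure local convergence rates of random-order best-response dynamics in public good games on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best almost sure convergence rate that can be guaranteed for random-order best-response dynamics near a stable equilibrium of a public good game on a network. We assume that inactive agents are strictly inactive and write $\sigma=1+\delta\lambda_{\min}(G_S)$, where $\delta$ is the externality factor and $G_S$ is the graph of active agents. A mean-square bound of Nesterov guarantees the rate $\sigma/(1+\sigma)$ per round, while Misiak and Dziubiński state the rate $\sigma$. We show that, for every $s\in(0,1)$, the infimum of the almost sure rate over equilibria with $\sigma\ge s$ is exactly $s/(1+s)$. We also compute the limiting rate on large cliques, which is below $\sigma$ for every $\delta\in(0,1)$. The rate $\sigma$ is thus not valid in general, but it is correct to first order. On every graph with an edge, the rate differs from $\sigma$ by at most $60s^2$ on average over $\sigma\in(0,s)$, for $s\le 1/4$.

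**Contents.** 1 Introduction · 2 Preliminaries · 3 Analysis · 4 Summary of the results and discussion · A Proofs and comments

## 1 Introduction

In a public good game on a network, an agent's effort also serves her neighbors, so she works less when they work more. If agents revise their efforts one at a time, each revision corrects one agent's choice and disturbs those around her. Near a stable equilibrium these disturbances die out exponentially. The exponent determines how many rounds are needed for each further digit of accuracy.

Misiak and Dziubiński [MD26] relate this exponent to the *margin* $\sigma=1+\delta\lambda_{\min}(G_S)$, which measures how far the equilibrium is from losing stability. Their explanation of slow convergence rests on this relation. Their theorem, however, bounds the error only from above. The objective of this paper is to bound it from below, along almost every trajectory, and so to find out how far a theorem of this kind can be improved.

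### 1.1 Related literature

The games we consider were studied in [BK07, BKD14]. Theorem 3 of [MD26] gives a stability criterion for the random-order dynamics. It also states that $(1-\sigma/n)^{-t}\|x(t)-x^*\|_\infty$ converges almost surely near a stable equilibrium, which means a rate of at least $\sigma$ per round. The supermartingale in its proof controls the squared error and gives the rate $\sigma/2$.

Near a stable equilibrium the dynamics is randomized coordinate descent on a quadratic function. In that setting the rate $\sigma/2$ appears in [LL10], and Nesterov [Nes12, Theorem 5] obtains $\sigma/(1+\sigma)$. Lee and Wright [LW19] show that Nesterov's inequality is tight for a single step on the matrix of a clique. Kim, Lee and Yun [KLY25] prove asymptotic lower bounds on the mean-square error. In our normalization, and for large $n$, they bound the mean-square rate by $\min(\sigma,1/2)$ in general and by $\sigma-\sigma^2/2$ on cliques.

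Such bounds do not limit the almost sure rate, because rare update orders can dominate the mean. On a graph with no edges, for example, the mean-square rate is about $1/2$, yet almost every trajectory reaches the equilibrium in finite time. We know of no earlier result showing that Nesterov's bound is sharp almost surely.

We borrow several ideas. Comparing a pairwise redistribution process with a fragmentation is the approach of [CDSZ22] to repeated averages. Formulas of the type we obtain for cliques were proposed by Cook and Derrida [CD90] for sparse random matrices. Studying Lyapunov exponents of large matrices through volumes is classical [New86], as is the use of subharmonicity to bound them from below [Her83, CS83].

### 1.2 Our contribution

All our results concern convergence near a stable equilibrium whose inactive agents are strictly inactive.

Our main result identifies the worst case. For every $s\in(0,1)$, the infimum of the almost sure rate over equilibria with margin at least $s$ equals $s/(1+s)$ (Corollary 9). The examples are explicit strongly regular graphs on which the equilibrium is unique and everyone is active.

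We also find the limiting rate on large cliques for every $\delta\in(0,1)$ (Theorem 6). It is always below $\sigma$, so the rate assertion of [MD26, Theorem 3] is false as stated. The stability criterion in that theorem is unaffected. For each fixed $\delta\in(1/\phi,1)$, where $\phi$ is the golden ratio, we deduce that the worst rate over all networks is $(1-\delta)/(2-\delta)$.

Finally, no network is much faster than $\sigma$ near a stability threshold. On average over margins in $(0,s)$, the rate is $\sigma+O(s^2)$, with a constant independent of the graph (Theorem 10).

Section 2 defines the dynamics and its rate. Section 3 states the results, moving from special graphs to general ones, and Section 4 discusses them. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 The model

Agents $1,\dots,n$ are the vertices of a simple undirected graph, which we identify with its adjacency matrix $G=(g_{ij})$. Agent $i$ picks $x_i\in[0,1]$. Given the externality factor $\delta\in(0,1)$, her best response is
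$$\max\Big(0,\;1-\delta\sum_j g_{ij}x_j\Big).$$
In an *equilibrium* $x^*$ everyone plays a best response. Its *active set* is $S=\{i:x_i^*>0\}$, and its *margin* is $\sigma=1+\delta\lambda_{\min}(G_S)$, where $G_S$ is the subgraph induced by $S$.

The equilibrium is unique if $\delta<1/|\lambda_{\min}(G)|$ [BKD14]. If in addition $G$ is regular of degree $D$, then every agent plays $1/(1+\delta D)$ in it.

### 2.2 Best-response dynamics and stability

At each step $t\ge1$ an agent $i_t$, drawn uniformly and independently of the past, moves to her best response. The resulting profile is $x(t)$. A *round* is $n$ steps.

By a *stable equilibrium* we always mean one with $\sigma>0$ in which every $i\notin S$ is *strictly inactive*, that is, $\delta\sum_jg_{ij}x_j^*>1$. We use two results of [MD26].

**Theorem 1** ([MD26, Theorems 3 and 10]). *Let $x^*$ be a stable equilibrium. For any neighborhood of $x^*$, trajectories started close enough to $x^*$ almost surely stay in that neighborhood. If $\delta\in(1/\phi,1)$, then $G_S$ is a disjoint union of cliques.*

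### 2.3 The rate of convergence

Near $x^*$ only the graph $H=G_S$ matters. If it has no edges, the equilibrium is reached in finite time and we call the rate infinite. Otherwise we parametrize by the margin, so that $\delta=(1-\sigma)/|\lambda_{\min}(H)|$, and put
$$\kappa=1-\sigma,\qquad C=I+\frac{H}{|\lambda_{\min}(H)|},\qquad B=I+\delta H=\sigma I+\kappa C .$$
The matrix $C$ is positive semidefinite and singular, with unit diagonal. A move of an active agent $i$ multiplies the error $x-x^*$ by $M_i=I-e_ie_i^\top B$.

**Definition 2.** Let $H$ have $n$ vertices and at least one edge, and let $\Pi_t=M_{i_t}\cdots M_{i_1}$. The *rate* of $H$ at margin $\sigma$ is
$$R_H(\sigma)=-\lim_{t\to\infty}\frac nt\log\|\Pi_t\|.$$
The rate of a stable equilibrium is $R_{G_S}(\sigma)$.

By the Furstenberg–Kesten theorem [FK60], the limit exists almost surely and equals the constant $-\lim\frac nt\mathbb E\log\|\Pi_t\|$, possibly $+\infty$.

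**Fact 3.** *Let $x^*$ be a stable equilibrium with rate $R$, and let $\Delta(T)$ be the distance to $x^*$ after $T$ rounds. For every start close enough to $x^*$, almost surely $\limsup T^{-1}\log\Delta(T)\le-R$. If all agents are active, then for Lebesgue-almost every such start, $T^{-1}\log\Delta(T)\to-R$ almost surely.*

In the latter case, if $R<\infty$, reaching accuracy $\epsilon$ takes $(1+o(1))R^{-1}\log(1/\epsilon)$ rounds as $\epsilon\to0$. An upper bound on $R$ is therefore a lower bound on the time to convergence.

## 3 Analysis

Our benchmark is the following consequence of Nesterov's inequality. We include a proof because we need an extension to complex $\sigma$.

**Proposition 4** (after [Nes12]). *For every graph $H$ with an edge and every $\sigma\in(0,1)$, we have $R_H(\sigma)\ge\sigma/(1+\sigma)$.*

### 3.1 Bipartite graphs

Much of [MD26] concerns paths. For these, and for all bipartite graphs, the rate $\sigma$ is valid and close to the truth when $\sigma$ is small.

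**Proposition 5.** *If $H$ is bipartite and has an edge, then $\sigma\le R_H(\sigma)\le-\log(1-\sigma)$ for every $\sigma\in(0,1)$.*

The reason is that a change of signs makes all the matrices $M_i$ nonnegative. Slower examples must contain odd cycles.

### 3.2 Cliques

On the clique $K_n$ we have $\sigma=1-\delta$. Define
$$\psi(p)=1-\frac{\delta^p}{1-\sigma^p},\qquad R_\infty(\sigma)=\max_{1\le p\le2}\frac{\psi(p)}p .$$

**Theorem 6.** *For every $\sigma\in(0,1)$,*
$$\lim_{n\to\infty}R_{K_n}(\sigma)=R_\infty(\sigma)<\sigma .$$
*Furthermore, $R_\infty(\sigma)=\sigma/(1+\sigma)$ if and only if $\sigma\le\sigma_c$, where $\sigma_c\approx0.429$ is the unique solution in $(0,1)$ of*
$$-(1-\sigma)\log(1-\sigma)-\frac{\sigma^2\log\sigma}{1+\sigma}=\sigma .$$

By Fact 3, for every $\delta\in(0,1)$ and all large $n$, the quantity $(1-\sigma/n)^{-t}\|x(t)-x^*\|_\infty$ on $K_n$ almost surely tends to infinity, for almost every start near $x^*$.

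Suppose now that $\delta>1/\phi$. By Theorem 1, every stable equilibrium with an active edge has margin $1-\delta<0.4<\sigma_c$. Proposition 4 and Theorem 6 give the following.

**Corollary 7.** *Fix $\delta\in(1/\phi,1)$. The infimum of the rates of stable equilibria, over all networks, is $(1-\delta)/(2-\delta)$.*

For example, at $\delta=2/3$ the statement in [MD26] gives $1/3$, its proof gives $1/6$, and the correct value is $1/4$.

### 3.3 Net graphs

For $\sigma>\sigma_c$, large cliques converge strictly faster than Proposition 4 guarantees. This might suggest that the proposition can be improved for large margins. The next construction shows that it cannot.

Let $q$ be a prime and $k=\lfloor\sqrt q\rfloor$. The *net graph* $N_q$ has vertex set $\mathbb F_q^2$. Two points are adjacent when the line through them has slope in $\{1,\dots,k\}$. This is a classical strongly regular graph, with degree $k(q-1)$ and lowest eigenvalue $-k$. For $\delta=(1-\sigma)/k$ it has a unique equilibrium, in which all agents are active and the margin is $\sigma$.

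**Theorem 8.** *For every compact interval $\mathcal I\subset(0,1)$, as $q\to\infty$ through the primes,*
$$\int_{\mathcal I}\Big|R_{N_q}(\sigma)-\frac{\sigma}{1+\sigma}\Big|\,d\sigma\longrightarrow0 .$$

Applying this to short intervals $[s,s+\eta]$, together with Proposition 4, gives the main result.

**Corollary 9.** *Fix $s\in(0,1)$. The infimum of the rates of stable equilibria with margin at least $s$, over all networks and externality factors, is $s/(1+s)$. It is unchanged if we allow only regular networks with a unique equilibrium.*

The proof of Theorem 8 has to deal with two ways in which trajectories could beat the mean-square rate. First, the error could concentrate on a few agents. We handle this by measuring it in a norm whose weights depend on the future order of moves. Second, the matrices $M_i$ are singular, so very rare sequences of moves could nearly erase the error. To rule this out we follow a subspace of errors of dimension proportional to $n$. Its volume is controlled through a polynomial in $\delta$ with few nonzero roots. The integration over $\sigma$ is needed only because of these roots.

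### 3.4 General graphs

The preceding examples limit what can be guaranteed for all networks at once. Our last result limits what can be true of any single network.

**Theorem 10.** *For every graph $H$ with an edge and every $s\in(0,1/4]$,*
$$\frac1s\int_0^s|R_H(\sigma)-\sigma|\,d\sigma\le60s^2 .$$

By Markov's inequality, $R_H(\sigma)\le\sigma+60s^2/\eta$ for all but a fraction $\eta$ of the margins in $(0,s)$. Thus, whatever the size and shape of the graph, local convergence is slow for most externality factors just below its stability threshold.

## 4 Summary of the results and discussion

The margin determines the almost sure rate to first order on every graph, in the averaged sense of Theorem 10. Beyond first order the topology matters. Bipartite graphs have rate at least $\sigma$, large cliques have rate below $\sigma$, and net graphs approach the worst possible rate $\sigma/(1+\sigma)$.

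Corollary 9 can also be read as a statement about optimization. For uniformly randomized coordinate descent with exact line search on unit-diagonal quadratics, Nesterov's rate is the best dimension-free guarantee in terms of a lower bound on the least eigenvalue. This holds even if one asks only for an asymptotic almost sure rate.

Theorems 8 and 10 average over the margin, and we do not prove pointwise versions of them. In particular, we do not know whether the upper bound of Proposition 5 holds for all graphs. Our results are also local, and do not bound the time spent in the reshuffles of [MD26] before the final active set is reached.

## A Proofs and comments

We write $|f|$ for the Euclidean norm of a vector and $\preceq$ for the semidefinite order.

### A.1 Basic bounds

**Proof of Fact 3.** By Theorem 1 the trajectory stays where the agents in $S$ have positive best responses and the others have best response $0$. Once all the others have moved, the error is supported on $S$ and evolves by the matrices $M_i$. In $T$ rounds the active agents make $(1+o(1))|S|T$ moves, which are independent and uniform on $S$. This proves the first claim.

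For the second, fix the order of moves and let $v_t$ be a top right singular vector of $\Pi_t$. Then $|\Pi_tf|\ge\|\Pi_t\|\,|v_t^\top f|$. The set of $f$ in the unit ball with $|v_t^\top f|<t^{-2}$ has measure $O(t^{-2})$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. ∎

**Proof of Proposition 4.** Definition 2 makes sense for complex $\sigma$, with $B=\sigma I+\kappa C$ and $\kappa=1-\sigma$. Let $f\in\mathbb C^n$, $y=Cf$ and $f'=M_if=f-(\sigma f_i+\kappa y_i)e_i$. Since $C_{ii}=1$,
$$f_i'=\kappa(f_i-y_i),\qquad f'^*Cf'=f^*Cf+|\sigma|^2|f_i-y_i|^2-|y_i|^2 .$$
For a vector $w$ of positive weights put $Q_w=\operatorname{diag}(w)+C$. With $v=|\kappa|^2w_i+|\sigma|^2$ we obtain
$$f'^*Q_wf'=f^*Q_wf+(v-w_i)|f_i|^2-2v\operatorname{Re}(\bar f_iy_i)+(v-1)|y_i|^2. \tag{1}$$

Let $|\sigma|<1$ and take all weights equal to $\omega=(1-|\sigma|^2)/|\kappa|^2$, so that $v=1$. Averaging over $i$ gives
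$$\mathbb E\,f'^*Q_wf'=f^*Q_wf-\frac{(\omega-1)|f|^2+2f^*Cf}n\le\Big(1-\frac{1-1/\omega}n\Big)f^*Q_wf .$$
Hence $\mathbb E\|\Pi_t\|^2=O(e^{-(1-1/\omega)t/n})$. By Jensen's inequality,
$$R_H(\sigma)\ge\frac{1-1/\omega}2=\frac{\operatorname{Re}\sigma-|\sigma|^2}{1-|\sigma|^2}\qquad(|\sigma|<1). \tag{2}$$
For real $\sigma$ the right side is $\sigma/(1+\sigma)$. ∎

**Proof of Proposition 5.** Change the signs of the coordinates in one part of $H$. Then $M_i$ replaces $f_i$ by $\delta\sum_jH_{ij}f_j$, so $\Pi_t$ is nonnegative. The eigenvalues of $B$ lie in $[\sigma,2-\sigma]$ and $n\geq 2$. Therefore
$$\mathbb E\|\Pi_t\|\le\mathbf 1^\top(\mathbb E\Pi_t)\mathbf 1\le n(1-\sigma/n)^t,$$
which gives $R_H(\sigma)\ge\sigma$.

For the other bound, restrict to a component with top eigenvalue $\lambda=|\lambda_{\min}(H)|$ and positive unit eigenvector $u$. For positive $f$ let $\Psi(f)=\sum_ju_j^2\log(f_j/u_j)$, so that $\Psi(f)\le\log|f|$. By concavity of the logarithm,
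$$\log\frac{(M_if)_i}{u_i}\ge\log\kappa+\sum_j\frac{H_{ij}u_j}{\lambda u_i}\log\frac{f_j}{u_j}.$$
Multiplying by $u_i^2$ and summing over $i$ gives $\mathbb E\Psi(M_if)\ge\Psi(f)+n^{-1}\log\kappa$. Iterating yields $R_H(\sigma)\le-\log\kappa$. ∎

### A.2 Cliques

Here $\kappa=\delta$ is fixed, and implicit constants may depend on it. Add a coordinate $f_0=-\sum_{j\ge1}f_j$. A move of agent $i$ then becomes
$$(f_i,f_0)\longmapsto\big(\delta(f_i+f_0),\;\sigma(f_i+f_0)\big).$$
We use this rule to extend $M_i$ to $\mathbb R^{n+1}$. The original dynamics is the restriction to vectors with sum zero. The extended matrices are nonnegative, preserve the sum of the coordinates, and fix $\pi=(\sigma/\delta,1,\dots,1)$.

Let $\langle f,g\rangle_*=\frac\delta\sigma f_0g_0+\sum_{j\ge1}f_jg_j$. In this inner product, $M_i$ is the orthogonal projection along the unit vector $a_i=\sqrt\sigma(e_i-e_0)$, and $\langle a_i,a_j\rangle_*=\delta$ for $i\ne j$.

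We compare the dynamics with a fragmentation that starts from one piece of mass $1$. After an independent exponential time of mean $1$, each piece of mass $m$ splits into pieces of masses $m\delta\sigma^j$, $j=0,1,\dots$. Let $Z_p(T)$ be the sum of the $p$-th powers of the masses at time $T\in\mathbb N$.

**Lemma 11.** *Let $p\in[1,2]$.*

1. *$\mathbb EZ_p(T)=e^{-T\psi(p)}$.*
2. *For fixed $T\geq 1$ and $n\to\infty$, we have $\|\Pi_{nT}e_1\|_p^p\to Z_p(T)$ and $\|\Pi_{nT}e_1\|_*^2\to Z_2(T)$ in distribution. Also $\limsup\mathbb E\|\Pi_{nT}e_0\|_p^p\le e^{-T\psi(p)}$.*
3. *$\liminf_{T\to\infty}T^{-1}\mathbb E\log Z_2(T)\ge-2R_\infty(\sigma)$.*

*Proof.* (1) A given piece of generation $g$ is present at time $T$ with probability $e^{-T}T^g/g!$. The $p$-th powers of the masses in generation $g$ add up to $(1-\psi(p))^g$. Summing over $g$ gives the claim.

(2) By linearity, $\Pi_te_1$ is a sum of pieces with the following rule. If a piece is held by the agent selected at step $t$, then a fraction $\delta\sigma^j$ of it is deposited with agent $i_{t+j}$ at step $t+j$, for each $j\geq 0$.

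Follow only the pieces in the first $K$ generations whose ancestry uses indices $j\le K$. Their number does not depend on $n$. With probability $1-O_{K,T}(1/n)$, the $K$ agents selected after each split of a followed piece are distinct and have not held a followed piece before, and no such split occurs in the last $K$ steps. The followed pieces then sit with distinct agents, and each splits with probability $1/n$ per step. Their lifetimes, measured in rounds, converge jointly to independent exponential variables.

By part 1 with $p=1$, the fragmentation conserves mass. So the mass not followed tends to $0$ in probability as $n\to\infty$ and then $K\to\infty$. Both norms are bounded by a constant times the $\ell^1$ norm, which proves the two limits.

Finally, $M_ie_0=M_ie_i$, so $e_0$ behaves like a piece that splits at the first step. The same argument gives $\mathbb E\|\Pi_{nT}e_0\|_p^p\to(1-\psi(p))e^{-T\psi(p)}$.

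(3) The function $\psi$ is strictly concave and increasing, with $\psi(1)=0$. Hence $p\psi'(p)-\psi(p)$ is positive at $1$ and strictly decreasing. Let $p_*\in(1,2]$ maximize $\psi(p)/p$ on $[1,2]$. Then $p\psi'(p)>\psi(p)$ for $1\le p<p_*$, and either $p_*=2$ or $p_*\psi'(p_*)=\psi(p_*)$.

At integer times the logarithms of the masses form a branching random walk. We use Biggins' theorem [Big77], in the version of [Lyo97] that allows infinitely many children. It states that the martingale $W_T=e^{T\psi(p)}Z_p(T)$ has a limit of mean $1$ if $\mathbb EW_1\log^+W_1<\infty$ and $p\psi'(p)>\psi(p)$. Here $W_1$ is bounded, so the theorem applies for $1\le p<p_*$.

The probability $h<1$ that the limit vanishes satisfies $h\le e^{-1}h+(1-e^{-1})h^2$, so $h=0$. Thus $T^{-1}\log Z_p(T)\to-\psi(p)$ almost surely. Following the index $j=0$ shows that $\delta^{pN_T}\le Z_p(T)\le1$, where $N_T$ is Poisson with mean $T$. This gives uniform integrability, so
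$$F_T(p):=T^{-1}\mathbb E\log Z_p(T)\to-\psi(p)\qquad(1\le p<p_*).$$
The function $F_T$ is convex. For $1\le p<p'<p_*$ we therefore have
$$F_T(2)\ge F_T(p')+(2-p')\frac{F_T(p')-F_T(p)}{p'-p}.$$
Let $T\to\infty$ and then $p,p'\uparrow p_*$. The right side tends to $-\psi(p_*)-(2-p_*)\psi'(p_*)$, which equals $-2\psi(p_*)/p_*$ in both cases. ∎

**Proof of Theorem 6.** Fix $T$ and write $\Pi=\Pi_{nT}$.

*Step 1: the error cannot collapse.* Call $f$ *admissible* if it has sum zero, $\|f\|_*=1$, and it is orthogonal to some $a_j$. For such $f$ we have $\|M_if\|_*\ge\delta$ for every $i$. So the normalized trajectory $f(t)$ started at $f$ remains admissible.

Let $\zeta_t=\frac\delta\sigma f_0(t)^2$, $X_t=f_{i_t}(t-1)^2$ and $b_t=\zeta_{t-1}+X_t$. Move $t$ lowers the squared norm on the coordinates $\{0,i_t\}$ from $b_t$ to some $b_t'$, of which coordinate $0$ holds the fraction $\sigma$. Hence
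$$\zeta_t=\frac{\sigma b'_t}{1-b_t+b'_t}\le\sigma b_t,\qquad-\log\|M_{i_t}f(t-1)\|_*^2\le\frac{b_t}{\delta^2}.$$
Summing, the loss $\Lambda=-\log\|\Pi f\|_*^2$ is at most $\delta^{-3}(1+\sum_{t\le nT}X_t)$. Each $X_t$ lies in $[0,1]$ and has conditional mean at most $1/n$. Using $e^{X_t}\le1+2X_t$ for the first bound below, we get
$$\mathbb Ee^{\delta^3\Lambda}\le e^{1+2T},\qquad\limsup_{t\to\infty}\mathbb E\zeta_t\le\frac{\sigma}{\delta n}. \tag{3}$$

*Step 2: upper bound on the rate.* For $j,l\ge1$ let $A_{jl}=\langle\Pi e_j,\Pi e_l\rangle_*\ge0$. The row sums satisfy $\sum_lA_{jl}\le\langle\Pi e_j,\pi\rangle_*=1$. The law of $A$ is invariant under relabeling the agents. Consequently $\mathbb EA_{12}^2$, $\mathbb EA_{12}A_{13}$ and $\mathbb EA_{12}A_{34}$ are all $O(1/n)$.

Let $f$ be admissible, $\zeta=\frac\delta\sigma f_0^2$, and $\Omega=\sum_{j\ne l}f_jf_lA_{jl}$, summed over $j,l\ge1$. Then $\mathbb E\Omega^2$ is a linear combination of these three moments. Its coefficients are fixed polynomials in the sums $\sum_{j\ge1}f_j^m$, $1\le m\le4$. These sums are bounded, the first because it equals $-f_0$. So $\mathbb E\Omega^2=O(1/n)$ uniformly in $f$.

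Removing $f_0e_0$ from $f$ changes $\|\Pi f\|_*^2$ by at most $2\sqrt\zeta$. Thus
$$\|\Pi f\|_*^2\ge\Big(\zeta A_{11}+\sum_{j\ge1}f_j^2A_{jj}\Big)-|\Omega|-3\sqrt\zeta .$$
The bracket is a convex combination of variables distributed as $A_{11}$. For $\eta>0$, the function $\log(\eta+\cdot)$ is increasing, concave and $\eta^{-1}$-Lipschitz on $[0,\infty)$. By (3), adding $\eta$ to $\|\Pi f\|_*^2$ raises its expected logarithm by
$$\mathbb E\log(1+\eta e^\Lambda)\le\delta^{-3}\eta^{\delta^3}e^{1+2T}.$$
Altogether,
$$\mathbb E\log\|\Pi f\|_*^2\ge\mathbb E\log(\eta+A_{11})-\frac{3\sqrt\zeta+O(n^{-1/2})}\eta-\delta^{-3}\eta^{\delta^3}e^{1+2T}.$$
Apply this to consecutive blocks of $T$ rounds, and use (3) to bound the long-run mean of $\sqrt\zeta$ by $O(n^{-1/2})$. Let $n\to\infty$ and then $\eta\to0$. By Lemma 11(2),
$$\liminf_{n\to\infty}\big(-2TR_{K_n}(\sigma)\big)\ge\mathbb E\log Z_2(T).$$
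Lemma 11(3) now gives $\limsup R_{K_n}(\sigma)\le R_\infty(\sigma)$.

*Step 3: lower bound on the rate.* Let $1<p\le2$. For $c,f\in\mathbb C^n$, the mean $\bar f$ of the entries of $f$, and a uniform permutation $\tau$,
$$\mathbb E\Big|\sum_jc_j(f_{\tau(j)}-\bar f)\Big|^p\le\frac2n\|c\|_p^p\|f\|_p^p. \tag{4}$$
At $p=1$ this is the triangle inequality. At $p=2$ the left side equals $|c-\bar c\mathbf 1|^2|f-\bar f\mathbf 1|^2/(n-1)$, where $\bar c$ is the mean of $c$. Bilinear Riesz–Thorin interpolation gives the other cases.

Write a vector with sum zero as $f=g+f_0e_0-f_0\mathbf 1/n$, where $\mathbf 1=e_1+\dots+e_n$ and $g$ is the centered version of $(f_1,\dots,f_n)$. Permuting $g$ does not change the law of $\|\Pi g\|_p$. Applying (4) to each row of $\Pi$ therefore gives
$$\mathbb E\|\Pi g\|_p^p\le2\,\mathbb E\|\Pi e_1\|_p^p\,\|f\|_p^p .$$
Also $0\le\Pi\mathbf 1\le\pi$ coordinatewise, so $\|\Pi\mathbf 1/n\|_p\to0$. By Lemma 11, for large $n$ and all $f$ with sum zero,
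$$\mathbb E\|\Pi f\|_p^p\le3^{p-1}\big(3e^{-T\psi(p)}+o(1)\big)\|f\|_p^p\le10e^{-T\psi(p)}\|f\|_p^p .$$
Iteration gives $pR_{K_n}(\sigma)\ge\psi(p)-T^{-1}\log10$. As $T$ and $p$ are arbitrary, $\liminf R_{K_n}(\sigma)\ge R_\infty(\sigma)$.

*Step 4: the formula.* We have $\psi(p)<1-\delta^p\le p\sigma$, so $R_\infty(\sigma)<\sigma$. Next, $\psi(2)/2=\sigma/(1+\sigma)$, and this is the maximum exactly when $2\psi'(2)\ge\psi(2)$. That condition rearranges to
$$\frac{\log(1/\sigma)}{1+\sigma}\ge\frac{\sigma+(1-\sigma)\log(1-\sigma)}{\sigma^2}=\sum_{j\ge2}\frac{\sigma^{j-2}}{j(j-1)} .$$
The left side decreases from $\infty$ to $0$, and the right side is positive and increasing. So there is a unique crossing point $\sigma_c$. At $\sigma=0.4$ the two sides are $0.654\ldots$ and $0.584\ldots$, so $\sigma_c>0.4$. ∎

### A.3 Net graphs

Let $H=N_q$ and $n=q^2$. Let $E_a$ be the operator that averages along lines of slope $a$, and let $E$ average over all points. Then $H+kI=q\sum_{a=1}^kE_a$, and the operators $E_a-E$ are mutually orthogonal projections of rank $q-1$. Thus $C=I+H/k$ has the eigenvalue $q$ on constants, the eigenvalue $q/k$ with multiplicity $k(q-1)$, and the eigenvalue $0$ otherwise. Its rank is
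$$r=1+k(q-1)\le kq=o(n).$$
Write $C=U^\top U$, where $U$ is an $r\times n$ matrix with unit columns $u_1,\dots,u_n$.

**Conventions.** We draw $\sigma$ uniformly from $\mathcal I$, independently of the moves, and expectations include this draw. By Proposition 4 it suffices to prove
$$\limsup_{q\to\infty}\mathbb ER_H(\sigma)\le\mathbb E\frac\sigma{1+\sigma}. \tag{5}$$
Fix $\epsilon\in(0,1/2)$ and an integer $T\geq 1$. Constants $K$ depend only on $\mathcal I$, and constants $K_T$ only on $\mathcal I$ and $T$. Their values may change between occurrences. Terms $o(1)$ tend to zero as $q\to\infty$, uniformly in time. For a random sequence $X=(X_t)$ put
$$\operatorname{Av}(X)=\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\mathbb EX_\tau .$$

**Lemma 12.** *Uniformly over $r\times r$ matrices $0\preceq Y\preceq I$,*
$$\frac1n\sum_i\Big(u_i^\top Yu_i-\frac{\operatorname{tr}Y}{kq}\Big)^2=o(1).$$

*Proof.* The numbers $u_i^\top Yu_i$ have mean $\operatorname{tr}(YUU^\top)/n$. By the description of the spectrum, this is within $1/q$ of $\operatorname{tr}Y/(kq)$. Let $b$ be the vector of their deviations from the mean.

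The matrices $u_iu_i^\top$ have Gram matrix $(C_{ij}^2)=I+H/k^2$ in the Frobenius inner product. Its eigenvalues on $\mathbf 1^\perp$ are at most $1+q/k^2\le5$. Hence
$$|b|^2=\Big\langle Y,\sum_ib_iu_iu_i^\top\Big\rangle\le\sqrt r\cdot\sqrt5\,|b|,$$
and $|b|^2\le5r=o(n)$. ∎

**Moving subspaces.** Embed $\mathbb R^n$ in $\mathbb R^n\oplus\mathbb R^r$ by $\iota f=(\sqrt\sigma f,\sqrt\kappa\,Uf)$, and let $F$ be the projection onto the second summand. Then $|\iota f|^2=f^\top Bf$. The vector $a_i=\iota e_i=\sqrt\sigma e_i+\sqrt\kappa u_i$ has unit length, and $\iota M_i=(I-a_ia_i^\top)\iota$.

Let the columns of $V$ be an orthonormal basis of $\ker C$. For a fixed order of moves,
$$p_t(\kappa)=\det(V^\top\Pi_tV)$$
is a polynomial in $\kappa$. At $\kappa=1$ every $M_i$ fixes $\ker C$ pointwise, so $p_t(1)=1$. As $\kappa$ has a density, almost surely every $\Pi_t$ is injective on $\ker C$.

Given a subspace $L\subseteq\ker C$, let $P_t$ be the projection onto the orthogonal complement of $\iota\Pi_tL$. With $a=a_{i_t}$, define
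$$J_t=|P_{t-1}a|^2,\qquad g_t=P_{t-1}a/|P_{t-1}a|.$$
Move $t$ multiplies squared volumes in $\iota\Pi_{t-1}L$ by $J_t$, so $J_t>0$ almost surely. The range of $P_t$ is spanned by $a$ and the vectors in the range of $P_{t-1}$ that are orthogonal to $a$. Therefore $P_t=P_{t-1}-g_tg_t^\top+aa^\top$, and
$$\operatorname{tr}(FP_t)-\operatorname{tr}(FP_{t-1})=\kappa-|Fg_t|^2. \tag{6}$$

The next lemma shows that rare moves cannot destroy much volume.

**Lemma 13.** *There are random variables $\chi_t\ge0$ with $\operatorname{Av}(\chi)=o(1)$ such that $-\log J_t\le K+\chi_t$ for every $L\subseteq\ker C$.*

*Proof.* Enlarging $L$ can only decrease $J_t$, so take $L=\ker C$. Put
$$\chi_t=J_t/\kappa^2-1-\log(J_t/\kappa^2)\ge0 .$$
Then $-\log J_t\le1-2\log\kappa+\chi_t$. It remains to prove
$$\operatorname{Av}(J/\kappa^2-1)\le o(1),\qquad\operatorname{Av}\big(-\log(J/\kappa^2)\big)\le o(1). \tag{7}$$

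For the first bound, $\sqrt{J_t}=\langle g_t,a\rangle\le\sqrt\kappa|Fg_t|+|P_{t-1}e_{i_t}|$. Hence
$$J_t\le\kappa|Fg_t|^2+3|P_{t-1}e_{i_t}| .$$
The projection $P_{t-1}$ has rank $2r$, so $\mathbb E|P_{t-1}e_{i_t}|\le\sqrt{2r/n}$. By (6), $\sum_{\tau\le t}|Fg_\tau|^2\le\kappa t+r$. This proves the first bound.

For the second, $B\succeq\sigma VV^\top$ and $V^\top BV=\sigma I$ give
$$J_1\cdots J_t=\frac{\det(V^\top\Pi_t^\top B\Pi_tV)}{\det(V^\top BV)}\ge p_t(\kappa)^2. \tag{8}$$
Expand $p_t$ by the Cauchy–Binet formula. Its terms are indexed by sequences $A_0,\dots,A_t$ of $r$-element sets of agents. Each term is a constant times the product, over $1\le\tau\le t$, of the minors of $M_{i_\tau}$ obtained by deleting the rows $A_\tau$ and the columns $A_{\tau-1}$.

Row $i$ of $M_i$ is $-\kappa/k$ times row $i$ of $H$, and its other rows are those of the identity. This has two consequences:

- each term is a multiple of $\kappa^{t-m}$ by a constant, where $m=\#\{\tau:i_\tau\in A_\tau\}$;
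- in a nonzero term, $A_{\tau-1}\setminus\{i_\tau\}\subseteq A_\tau$ for every $\tau$, since otherwise a minor has a zero row.

Let $\ell=\lceil\sqrt{nr}\rceil$. Call a step $\tau\le t$ *short* if $\tau>t-\ell$ or agent $i_\tau$ moves again within the next $\ell$ steps. Consider a nonzero term. If $\tau$ is not short and $i_\tau\in A_\tau$, then $i_\tau\in A_{\tau'}$ for all $\tau\le\tau'<\tau+\ell$. Different such steps $\tau$ give different pairs $(i_\tau,\tau')$. There are only $rt$ pairs $(j,\tau')$ with $1\le\tau'\le t$ and $j\in A_{\tau'}$. Thus
$$m\le m_t:=\#\{\text{short steps}\}+\frac{rt}\ell,\qquad\mathbb Em_t\le\ell+t\Big(\frac\ell n+\frac r\ell\Big)=\ell+t\cdot o(1).$$

It follows that $p_t$ has at most $m_t$ nonzero roots $z_j$, counted with multiplicity. Since $p_t(1)=1$ and $\deg p_t\le t$,
$$|p_t(\kappa)|\ge\kappa^t\prod_j\frac{|\kappa-z_j|}{|1-z_j|}.$$
Each ratio is at least $1/3$ if $|z_j|\ge2$, and at least $|\kappa-\operatorname{Re}z_j|/3$ otherwise. In both cases its logarithm has mean at least $-K$ over $\kappa$. Hence $\mathbb E\log|p_t(\kappa)|\ge t\,\mathbb E\log\kappa-K\,\mathbb Em_t$. Together with (8), this proves the second bound in (7). ∎

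From now on $L\subseteq\ker C$ is a fixed subspace of dimension $d=\lfloor\epsilon n\rfloor$, which exists for large $q$. Put
$$\xi_t=\frac{\operatorname{tr}\big(F(I-P_t)\big)}{kq}\in[0,1].$$

**Lemma 14.** $\operatorname{Av}(\xi^2)\le K\epsilon^2+o(1)$.

*Proof.* Write $P=P_{t-1}$, $i=i_t$, and
$$\mu=1-|Pe_i|^2,\qquad\nu=1-|Pu_i|^2,\qquad b=|FPe_i| .$$
Averaged over $i$, the quantity $\mu$ is at most $\epsilon$ and $b$ is at most $\sqrt{r/n}$. By Lemma 12 with $Y=F(I-P)F$, the average of $\nu$ is $\xi_{t-1}+o(1)$.

Expanding $a=\sqrt\sigma e_i+\sqrt\kappa u_i$ gives
$$|Pa|^2\ge\sigma(1-\mu)+\kappa(1-\nu)-b,\qquad|FPa|^2\le\kappa(1-\nu)+3b .$$
So $|FPa|^2-\kappa|Pa|^2\le\kappa\sigma(\mu-\nu)+4b$. If $\mu+b\le\sigma/2$, then $\sigma/2\le|Pa|^2\le1$, and division yields
$$|Fg_t|^2-\kappa\le\frac8\sigma(\mu+b)-\kappa\sigma\nu .$$
If $\mu+b>\sigma/2$, the same inequality holds because its right side is at least $3$.

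By (6), $kq(\xi_t-\xi_{t-1})=|Fg_t|^2-\kappa\in[-1,1]$. Therefore
$$\begin{aligned}kq\,\mathbb E(\xi_t^2-\xi_{t-1}^2)&\le2\,\mathbb E\Big[\xi_{t-1}\Big(\frac{8\epsilon}\sigma-\kappa\sigma\xi_{t-1}\Big)\Big]+\frac1{kq}+o(1)\\&\le K\epsilon^2-K^{-1}\mathbb E\xi_{t-1}^2+o(1).\end{aligned}$$
The left side telescopes, so averaging over time proves the lemma. ∎

**Proof of Theorem 8.** Put
$$\omega=\frac{1+\sigma}\kappa,\qquad\theta=1-\frac{1-1/\omega}n=1-\frac{2\sigma}{n(1+\sigma)} .$$
Note that $\kappa^2\omega+\sigma^2=1$.

*Step 1: weights that depend on the future.* Divide time into blocks of $nT$ steps. Within each block we define weight vectors backwards, starting from $\omega\mathbf 1$ at the end of the block. Given $w=w(t)$ and $i=i_t$, let $\tilde w$ be $w$ with its $i$-th entry replaced by
$$v=\kappa^2w_i+\sigma^2,$$
and set $w(t-1)=\tilde w/\theta$. Thus $w(t)$ depends only on $\sigma$ and the moves after step $t$. Since $\sigma^2\le v\le\max(w_i,1)$, all weights lie in $[\sigma^2,\omega\theta^{-nT}]\subseteq[\sigma^2,K_T]$.

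The mean weight $\bar w(t)=n^{-1}\sum_jw_j(t)$ satisfies
$$\bar w(t-1)-\omega=\frac1\theta\Big(1-\frac{1-\kappa^2}n\Big)(\bar w(t)-\omega)-\frac{1-\kappa^2}{n\theta}\big(w_{i_t}(t)-\bar w(t)\big).$$
The last term has size at most $K_T/n$ and mean zero given $\sigma$ and the later moves. Hence, throughout the block,
$$\mathbb E(\bar w(t)-\omega)^2\le K_T/n. \tag{9}$$

*Step 2: volumes.* Let the columns of $\Phi_0$ be a basis of $L$, and let $\Phi_t=\Pi_t\Phi_0$. Define
$$D_t=\frac{\det(\Phi_t^\top Q_{w(t)}\Phi_t)}{\det(\Phi_{t-1}^\top Q_{\tilde w}\Phi_{t-1})},$$
using the weights of the block that contains step $t$. We have $Q_{\tilde w}\succeq\theta Q_{w(t-1)}$. At the start of a block we also have $Q_w\succeq(\sigma^2/\omega)Q_{\omega\mathbf 1}$. So, when $t$ is a multiple of $nT$,
$$\log\frac{\det(\Phi_t^\top Q_{\omega\mathbf 1}\Phi_t)}{\det(\Phi_0^\top Q_{\omega\mathbf 1}\Phi_0)}\ge td\log\theta+\sum_{\tau\le t}\log D_\tau-\frac{Kdt}{nT}.$$
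The left side is at most $2d\log\|\Pi_t\|$ plus a constant independent of $t$. Moreover $\|\Pi_t\|$ is bounded uniformly in $t$ and $\sigma\in\mathcal I$, because no move increases $f^\top Bf$. Multiply by $-n/(2dt)$, take expectations, and apply Fatou's lemma. This gives
$$\mathbb ER_H(\sigma)\le\mathbb E\frac\sigma{1+\sigma}+\frac n{2d}\operatorname{Av}(-\log D)+\frac KT+o(1). \tag{10}$$

*Step 3: one move.* Fix $t$ and write $i=i_t$, $w=w(t)$ and $\Phi=\Phi_{t-1}$. The index $i$ is uniform and independent of $(\sigma,w,\Phi)$. A change of basis does not affect $D_t$, so we may normalize $\Phi^\top Q_w\Phi=I$. Put
$$\varphi_j=\Phi^\top e_j,\quad\eta_j=\Phi^\top Ce_j,\quad\alpha_j=|\varphi_j|^2,\quad\beta_j=\varphi_j^\top\eta_j,\quad z_j=|\eta_j|^2 .$$
The normalization gives $\Phi^\top\Phi\preceq\sigma^{-2}I$, $\Phi^\top C\Phi\preceq I$ and $w_j\alpha_j\le1$. In particular $z_j=u_j^\top Yu_j\le1$, where $Y=U\Phi\Phi^\top U^\top\preceq I$.

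The vectors $\eta_j$ span a space of dimension at most $r$, and $|\beta_j|$ is at most the length of the projection of $\varphi_j$ onto it. Writing $\bar z=\operatorname{tr}Y/(kq)$ and using Lemma 12, we obtain
$$\frac1n\sum_j\alpha_j\le K\epsilon,\qquad\frac1n\sum_j\beta_j^2\le\frac{Kr}n=o(1),\qquad\frac1n\sum_j(z_j-\bar z)^2=o(1). \tag{11}$$
Also $\sigma B\preceq Q_w$, so $(\Phi^\top B\Phi)^{-1}\succeq\sigma I$ and
$$\xi_{t-1}=\frac\kappa{kq}\operatorname{tr}\big(\Phi^\top C\Phi\,(\Phi^\top B\Phi)^{-1}\big)\ge\kappa\sigma\bar z. \tag{12}$$

We drop the subscript $i$ from $\varphi,\eta,\alpha,\beta,z$. By (1),
$$D_t=\frac{\det\big(I+(v-w_i)\varphi\varphi^\top-v(\varphi\eta^\top+\eta\varphi^\top)+(v-1)\eta\eta^\top\big)}{1+(v-w_i)\alpha}.$$
The numerator equals
$$1+(v-w_i)\alpha-2v\beta+(v-1)z+\big((v-w_i)(v-1)-v^2\big)(\alpha z-\beta^2).$$
The denominator lies in $[\kappa^2,K_T]$, because $w_i\alpha\le1$ and $v\ge\kappa^2w_i$. As $\alpha$, $|\beta|$ and $z$ are at most $K$,
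$$|D_t-1-(v-1)z|\le K_T(|\beta|+\alpha z). \tag{13}$$

*Step 4: taking logarithms.* The vector $M_if$ differs from $f$ by a multiple of $e_i$. Its $Q_w$-norm is therefore at least that of the $Q_w$-orthogonal projection of $f$ along $e_i$. Hence the numerator of $D_t$ is at least
$$\frac{\operatorname{dist}_{Q_w}(e_i,\operatorname{span}\Phi)^2}{e_i^\top Q_we_i}\ge\frac{\sigma J_t}{1+w_i},$$
where we used $Q_w\succeq\sigma B$. By Lemma 13, $-\log D_t\le K_T+\chi_t$.

Use this bound when $D_t<1/2$, and $-\log D_t\le1-D_t+(D_t-1)^2$ otherwise. In both cases
$$-\log D_t\le1-D_t+K_T(D_t-1)^2+\chi_t .$$
With (13), this gives
$$-\log D_t\le-(v-1)z+K_T(|\beta|+\alpha z+z^2)+\chi_t .$$

Now take expectations. By (11), replacing $z$ by $\bar z$ costs $o(1)$. The average of $v-1$ over $i$ is $\kappa^2(\bar w(t)-\omega)$, so the first term contributes $o(1)$ by (9). By (11) and (12),
$$\mathbb E(-\log D_t)\le K_T\,\mathbb E(\epsilon\xi_{t-1}+\xi_{t-1}^2)+\mathbb E\chi_t+o(1).$$
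Lemmas 13 and 14 give $\operatorname{Av}(-\log D)\le K_T\epsilon^2+o(1)$. Substituting in (10),
$$\limsup_{q\to\infty}\mathbb ER_H(\sigma)\le\mathbb E\frac\sigma{1+\sigma}+K_T\epsilon+\frac KT .$$
Letting $\epsilon\to0$ and then $T\to\infty$ proves (5). ∎

### A.4 General graphs

**Lemma 15.** *If $u\ge0$ is superharmonic on the unit disc, then $2\int_0^{1/2}u(x)\,dx\le11\,u(0)$.*

*Proof.* By the Riesz decomposition theorem, $u$ is the sum of a nonnegative harmonic function and an integral, against a positive measure, of the Green functions
$$g_z(x)=\log\frac{|1-\bar zx|}{|x-z|},\qquad|z|<1 .$$
It suffices to prove the inequality for each of these functions.

The harmonic part, and each $g_z$ with $|z|\ge3/4$, is nonnegative and harmonic on $|x|<3/4$. By Harnack's inequality, its values on $[0,1/2]$ are at most $5$ times its value at $0$.

If $|z|<3/4$, then $g_z(x)\le\log2-\log|x-\operatorname{Re}z|$ for $x\in[0,1/2]$. The mean of this bound over $[0,1/2]$ is at most $1+\log8<11\log(4/3)\le11g_z(0)$. ∎

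**Proof of Theorem 10.** For each order of moves, $\Pi_t$ is a matrix polynomial in $\sigma$. At $\sigma=0$ it fixes $\ker C\ne\{0\}$ pointwise. So $t^{-1}\mathbb E\log\|\Pi_t\|$ is subharmonic in $\sigma\in\mathbb C$ and nonnegative at $0$. By submultiplicativity, these functions decrease along $t=1,2,4,\dots$. Hence $R_H$ is superharmonic on $\mathbb C$, and $R_H(0)\le0$.

Let $\rho=2s\le1/2$ and
$$u(\sigma)=R_H(\sigma)-\frac{\operatorname{Re}\sigma-\rho^2}{1-\rho^2}.$$
This function is superharmonic. By (2) it is nonnegative on the circle $|\sigma|=\rho$, and hence inside it. Since $u(0)\le\rho^2/(1-\rho^2)$, Lemma 15, rescaled to this disc, gives
$$\frac1s\int_0^su(\sigma)\,d\sigma\le\frac{11\rho^2}{1-\rho^2}\le\frac{176}3s^2 .$$
For real $\sigma\in(0,s)$ we have $R_H(\sigma)-\sigma\le u(\sigma)$. Proposition 4 gives $\sigma-R_H(\sigma)\le\sigma^2$. Thus $|R_H(\sigma)-\sigma|\le u(\sigma)+\sigma^2$, and the mean of the right side over $(0,s)$ is at most $59s^2$. ∎
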